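# Low-Density Parity Constraints That Balance Every Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based inference divides a set $S\subseteq\{0,1\}^n$ into $2^m$ cells using random parity constraints. Ermon, Gomes, Sabharwal and Selman showed that sparse constraints keep the size of a *typical* cell near its mean. Guarantees for *all* cells at once have been available for arbitrary sets only with dense constraints. We show that the same sparse family, at the optimal order of density, keeps every cell within a factor $1\pm1/\mathrm{poly}(m)$ of its mean whenever $|S|\ge2^{(1+\gamma)m}$, for any fixed $\gamma>0$. We then reduce the required size to the optimal $O(m2^m)$ by making a few random columns dense. At this size, and for $m=\Theta(n)$, constraints of length $O(\log n)$ bound every cell from below, and constraints of length $O(\sqrt n)$ bound every cell on both sides. We apply these results to counting, exact sampling and discrete integration.

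## 1. Introduction

Model counts and partition functions are sums over exponentially many configurations. Hashing-based methods approximate them by adding $m$ random parity constraints and querying a combinatorial solver about the surviving configurations (Ermon et al., 2013). The standard constraints involve about half of the $n$ variables, and solvers handle them poorly.

The main theorem of Ermon et al. (2014) bounds the variance of the number of survivors when the constraints are sparse. Zhao et al. (2016) showed that length $\Theta(\log n)$ is necessary and sufficient for counting with this family when $m=\Theta(n)$. Achlioptas & Theodoropoulos (2017) studied LDPC ensembles, and Meel & Akshay (2020) sharpened the variance bound by isoperimetry. In the language of extractors, Bogdanov & Guo (2013) obtained density $O(\log m\log(2n/m)/m)$ and a matching lower bound. These concentration results rest on second moments. They describe a typical cell and allow exponentially many cells to be empty or overfull.

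Much more is known for dense matrices. Alon et al. (1999) proved that every cell is likely to be occupied once $|S|$ is a large multiple of $m2^m$. Dhar & Dvir (2024) proved that all cells have nearly equal size once $|S|\ge\mathrm{poly}(m)2^m$. Jaber et al. (2025) obtained balance up to constant factors at size $O(m2^m)$, and Lund (2026) found the leading term of the gap $\log|S|-m$ needed for near equality; see also Doron et al. (2026). Mosheiff et al. (2020) transfer permutation-invariant local properties from dense to sparse matrices. Their theorem does not cover arbitrary sets or bound cells from below.

We obtain guarantees on every cell, for arbitrary sets, from sparse constraints. To our knowledge these are the first such results. For $m=\Theta(n)$, with constant accuracy and confidence, the comparison is as follows.

| | Constraint length | Size of $S$ needed | Cells controlled |
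|---|---|---|---|
| Earlier sparse hashing | $O(\log n)$ | $O(2^m)$ | a typical cell |
| Earlier dense hashing | $n/2$ | $m2^m$ up to $\mathrm{poly}(m)2^m$ | all |
| Theorem 2 (original family) | $O(\log n)$ | $2^{(1+\gamma)m}$ | all, on both sides |
| Corollary 2 | $O(\log n)$ | $O(m2^m)$ | all, from below |
| Corollary 2 | $O(\sqrt n)$ | $O(m2^m)$ | all, on both sides |

Neither the length $O(\log n)$ nor the size $O(m2^m)$ can be improved in order. We thus achieve any two of optimal length, optimal size and two-sided control. We do not achieve all three together, and our constants are not optimized.

## 2. Preliminaries

Vectors and matrices are over $\mathbb F_2$, $|v|$ is Hamming weight, and $\log$ has base 2. For an $m\times n$ matrix $A$ and $S\subseteq\{0,1\}^n$, the *load* of cell $y$ and the mean load are
$$X(y)=|\{x\in S:Ax=y\}|,\qquad \mu=|S|/2^m .$$
The usual random offset in $Ax+b$ only permutes the cells, so we omit it.

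### 2.1. Sparse Parity Families

Throughout, $B$ is an $m\times n$ matrix with i.i.d. Bernoulli$(f)$ entries, where $f\le1/2$, and $\rho=1-2f$. Theorem 3 of Ermon et al. (2014) states that $Bx+b$ is *Average Universal*: its pair probabilities are small on average over any large set. It is proved by summing the bound
$$\Pr[Bv=\delta]\le\Big(\frac{1+\rho^{|v|}}2\Big)^m\tag{1}$$
over a Hamming ball. A variance bound of this kind cannot yield our results. Even under pairwise independence, Chebyshev's inequality and a union bound control all cells only when $|S|$ is of order $2^{2m}$ or more.

### 2.2. Balancing and Filling

**Definition 1.** A matrix *$\tau$-balances* $S$ if $|X(y)-\mu|\le\tau\mu$ for all $y$. It *$\tau$-fills* $S$ if $X(y)\ge(1-\tau)\mu$ for all $y$.

It suffices to check these properties for sets of one size.

**Proposition 1.** *Let $0<\tau\le1$, and let $q$ be an integer with $\mu_0=q/2^m\ge16/\tau^2$. Suppose that a random matrix $(\tau/2)$-balances each set of size $q$ with probability at least $1-\eta$. Then it $\tau$-balances each set of size at least $q$ with probability at least $1-2\eta$. The same holds for filling.*

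*Proof.* Fix a matrix that fails for $S$, and a violating cell with load $a\mu$, so $|a-1|>\tau$. The load of this cell under a uniform $q$-subset of $S$ is hypergeometric, with mean $a\mu_0$ and variance at most $a\mu_0$. It deviates from its mean by at least $|a-1|\mu_0/2$ with probability at most
$$\frac{4a}{(a-1)^2\mu_0}\le\frac8{\tau^2\mu_0}\le\frac12 .$$
Otherwise the subset violates the tolerance $\tau/2$ in the same direction. Now average over the matrix. □

## 3. Simultaneous Concentration and Uniform Shifts

For $u:\{0,1\}^m\to\mathbb R$, define
$$\Lambda(u)=\ln\Big(2^{-m}\sum_ye^{u(y)}\Big).$$
Exponential potentials that multiply, in expectation, under a random shift appear in Guruswami et al. (2002), Li & Wootters (2018) and Jaber et al. (2025). This section puts their method in the form we need. We claim no new result for dense matrices.

**Proposition 2.** *Let $I\subseteq\{0,1\}^r$, let $u_z:\{0,1\}^m\to\mathbb R$ for $z\in I$, and let $R$ be a uniform $m\times r$ matrix. Then*
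$$\mathrm E\,\Lambda\Big(y\mapsto\sum_{z\in I}u_z(y+Rz)\Big)\le\sum_{z\in I}\Lambda(u_z).$$

*Proof.* We use induction on $r$, the case $r=0$ being immediate. Split $I$ by the last bit of $z$. The sum becomes $U_0(y)+U_1(y+c)$, where $c$ is the last column of $R$ and $U_0,U_1$ depend only on the other columns. The average of $e^{U_0(y)+U_1(y+c)}$ over $y$ and $c$ is $e^{\Lambda(U_0)+\Lambda(U_1)}$. Apply Jensen's inequality in $c$, and then the induction hypothesis to $U_0$ and $U_1$. □

Take $I=S$, and let each $u_z$ equal $\lambda$ at $0$ and vanish elsewhere. Since $\ln(1+v)\le v$, we obtain:

**Corollary 1.** *For a uniform matrix and any real $\lambda$, $\mathrm E\,\Lambda(\lambda X)\le(e^\lambda-1)\mu$.*

Put $\Psi(\lambda)=\Lambda(\lambda X)-\lambda\mu$. This is nonnegative by Jensen's inequality.

**Proposition 3.** *Let $0<\theta\le1$. Suppose that a random matrix satisfies $\mathrm E\Psi(\lambda)\le\mu(e^\lambda-1-\lambda)+1/\mu$ for all $\lambda\in[-1,0]$. Then*
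$$\Pr\big[\min_yX(y)\le(1-\theta)\mu\big]\le\frac{5m}{\theta^2\mu}.$$
*The same hypothesis on $[0,1]$ gives the same bound for $\Pr[\max_yX(y)\ge(1+\theta)\mu]$.*

*Proof.* We may assume $\mu\ge2m/\theta$, since otherwise the bound exceeds 1. Take $|\lambda|=2m/(\theta\mu)$, with the appropriate sign. One violating cell forces $\Psi(\lambda)\ge2m-m\ln2\ge m$. Since $\mathrm E\Psi(\lambda)\le\mu\lambda^2+1/\mu$, Markov's inequality gives the claim. □

We also need a version, for many sets at once, of the quadratic tail bound of Jaber et al. (2025).

**Proposition 4.** *Let $R$ be a uniform matrix with $r$ rows, and let $\beta>1$ satisfy $\beta^K\ge2^{r+3}$. Let $S_z$ be sets with $\sum_z(\beta|S_z|/2^r)^2\le1$. The probability that some $S_z$ has at least $K$ points in one cell of $R$ is at most $1/2$.*

*Proof.* Let $X_z$ be the load function of $S_z$ and let $v_z=(\beta-1)|S_z|/2^r\le1$. With $\Lambda$ taken over $\{0,1\}^r$, put $\psi_z=\Lambda(X_z\ln\beta)-\ln(1+v_z)$.

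Since $\beta^k\ge1+(\beta-1)k$ for integers $k\ge0$, we have $\psi_z\ge0$. Corollary 1 gives $\mathrm E\psi_z\le v_z-\ln(1+v_z)\le v_z^2/2$. A cell with $K$ points forces $\psi_z\ge\ln8-\ln2>1$. Apply Markov's inequality and sum over $z$. □

## 4. Subspace Universal Hashing

Sparse columns are far from uniform, so Proposition 2 does not apply to them. We use instead a property of their kernels.

**Definition 2.** A random linear map $M$ is *$(m,k)$-subspace universal on an event $\mathcal G$* if every subspace $W$ of dimension at most $k$ satisfies
$$\Pr[\mathcal G\text{ and }W\subseteq\ker M]\le2^{1-m\dim W}.$$

Comparing sparse and dense codes through small subspaces is the approach of Mosheiff et al. (2020). We replace their symmetry assumption by a second-moment argument for spread measures, a notion from the theory of thresholds (Frankston et al., 2021).

**Theorem 1.** *Let $s$ be an integer with $4\le s\le m/4$ and $s^2\ge m$. Let $M$ be $(m,m/s)$-subspace universal on $\mathcal G$. Let $S_z$ be fixed subsets of its domain with*
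$$\sum_z(|S_z|/2^m)^2\le2^{-7s}.\tag{2}$$
*The probability that $\mathcal G$ holds and some $S_z$ has at least $m/s$ points with a common image is at most $2^{-s}$.*

*Proof.* Let $K=\lceil m/s\rceil$. Let $\mathcal V$ consist of the spaces $\mathrm{span}\{x_2-x_1,\dots,x_K-x_1\}$, where $x_1,\dots,x_K$ are distinct points of one $S_z$. Each has dimension less than $m/s\le s$. A linear map identifies $K$ points of some $S_z$ exactly when its kernel contains a member of $\mathcal V$.

Let $p>0$ be the probability to be bounded. Condition on that event, and let $\nu$ be the law of the first member of $\mathcal V$, in a fixed order, that lies in $\ker M$. For $\dim W\le m/s$,
$$\nu(\{V:V\supseteq W\})\le2^{1-m\dim W}/p .$$
Let $R$ be a uniform matrix with $r=m-2s-2$ rows, and put
$$Y=\sum_V\nu(V)\,2^{r\dim V}\,\mathbf 1[V\subseteq\ker R].$$
Then $\mathrm EY=1$. Each $V\in\mathcal V$ has at most $2^{sj}$ subspaces of dimension $j$. Hence, for independent $V,V'\sim\nu$,
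$$\mathrm EY^2=\mathrm E\,2^{r\dim(V\cap V')}\le1+\frac2p\sum_{j\ge1}2^{(r+s-m)j}\le1+\frac{2^{-s}}p .$$
By Cauchy–Schwarz, $\Pr[Y>0]\ge1/(1+2^{-s}/p)$.

Proposition 4 applies with $\beta=2^s$, because $\beta^K\ge2^m\ge2^{r+3}$ and $\sum_z(\beta|S_z|/2^r)^2\le2^{4-s}\le1$. It gives $\Pr[Y>0]\le1/2$. Therefore $p\le2^{-s}$. □

## 5. Balanced Hashing with Low-Density Parity Constraints

From now on $m\le n$. For $1\le s\le m$, write
$$L_s=\log(2n/s),\qquad d_s=\frac{s}{32L_s},\qquad\varphi(s,t)=\frac{128\,tL_s}{s}.$$
Our main result concerns the unmodified family of Ermon et al. (2014).

**Theorem 2.** *Let $s,t$ be integers with $\max\{4,\log m,m/s\}\le t\le s\le m/14$, and let $\min\{1/2,\varphi(s,t)\}\le f\le1/2$. For every $S\subseteq\{0,1\}^n$ with $|S|\ge2^{m+43s}$,*
$$\Pr\big[B\ \text{ $2^{-t}$-balances }S\big]\ge1-2^{-t}.$$

We first collect some estimates.

**Lemma 1.** *Let $1\le s\le m$, $t\ge\max\{4,\log m\}$ and $\varphi(s,t)\le f\le1/2$. Call a vector* short *if its weight is at most $d_s$, and* long *otherwise.*

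*(i) There are at most $2^{s/4}$ short vectors, and $\rho^{|v|}\le2^{-11t}$ for long $v$.*

*(ii) We have $s\ge256tL_s$, $fm\ge128tL_s$ and $n\le2^{2tL_s}\le2^{s/128}$.*

*(iii) The expected number of nonzero short vectors in $\ker B$ is at most $2^{-11t}$.*

*(iv) Let $U$ be a subspace of dimension $i\le t$ whose nonzero vectors are long. For any linear $g:U\to\{0,1\}^m$, $\Pr[B|_U=g]\le2^{1-mi}$.*

*Proof.* (i) The number of short vectors is at most $(en/d_s)^{d_s}$, and $\log(en/d_s)=\log(16e)+\log L_s+L_s\le8L_s$. For long $v$, $\rho^{|v|}\le e^{-2fd_s}\le e^{-8t}\le2^{-11t}$.

(ii) These follow from $\varphi(s,t)\le f\le1/2$, from $s\le m\le2^t$, and from $n=s2^{L_s-1}$.

(iii) Use (1) for a vector of weight $w$. If $2fw\ge1$, the bound is at most $((1+e^{-1})/2)^m\le2^{-m/2}$. Such short vectors contribute at most $2^{-m/4}\le2^{-64t}$. If $2fw<1$, use $(1+e^{-x})/2\le e^{-x/3}$ on $[0,1]$. By (ii), these vectors contribute at most $\sum_{w\ge1}(ne^{-2fm/3})^w\le2^{1-64t}$.

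(iv) Row $\ell$ of $B$ agrees on $U$ with coordinate $g_\ell$ of $g$ with probability
$$2^{-i}\sum_{v\in U}(-1)^{g_\ell(v)}\rho^{|v|}\le2^{-i}(1+2^{-10t}).$$
The rows are independent, and $(1+2^{-10t})^m\le2$. □

Let $\mathcal G$ be the event that $\ker B$ contains no nonzero short vector. By (iii) and (iv), $\Pr[\mathcal G]\ge1-2^{-11t}$, and $B$ is $(m,t)$-subspace universal on $\mathcal G$.

To prove the theorem, we cut $S$ into pieces, each nearly balanced outside a small set of cells. The columns on which a piece is constant translate this exceptional set. We use Theorem 1 twice: to bound the loads of the pieces, and to show that no cell is exceptional for many pieces.

*Proof of Theorem 2.* By Proposition 1, it suffices to take $\mu=2^{43s}$ and obtain tolerance and failure probability $2^{-t-1}$. If $f=1/2$, Corollary 1 and Proposition 3 bound the failure probability by $10m2^{2t+2-43s}\le2^{-t-1}$. So assume $f<1/2$. Then Lemma 1 applies and $s\ge256t$. Also $s^2\ge st\ge m$, as Theorem 1 requires.

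**Partition.** Let $Q=2^{m+25s}$. For $j=1,\dots,n$ in turn, group the remaining points of $S$ by their last $n-j$ coordinates. Remove every group with at least $Q$ points and call it a *piece of level $j$*. Each group is a union of at most two groups of size less than $Q$ from the previous stage. Thus every piece $P$ has $Q\le|P|<2Q$.

There are at most $2^{18s}$ pieces, and a remainder $P_0$ with $|P_0|<Q$. The points of a piece $P$ of level $j$ share a suffix $z_P\in\{0,1\}^{n-j}$. Different pieces of that level have different suffixes. Write $X_P$ and $\mu_P$ for the load function and mean load of $P$.

**Step 1: a crude bound on the loads.** We show that, except with probability $3\cdot2^{-s}+2^{-11t}$,
$$X_P(y)<2^{40s}\quad\text{for all $y$ and all $P$, including $P_0$.}\tag{3}$$
Independently of $B$, keep each point with probability $p=2^{-39s}$, obtaining subsets $P'\subseteq P$. Since $m\ge14s$,
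$$\mathrm E\sum_P(|P'|/2^m)^2\le2^{-2m}\big(2p^2Q|S|+p|S|\big)=2^{1-10s}+2^{4s-m}\le3\cdot2^{-10s}.$$
So the sets $P'$ satisfy (2) except with probability $3\cdot2^{-3s}$. By Theorem 1, the probability that $\mathcal G$ holds and some $P'$ has at least $m/s$ points in a cell is at most $2^{-s}+3\cdot2^{-3s}$.

If $B$ violates (3), Chebyshev's inequality shows that the offending cell retains at least $2^{s-1}\ge m/s$ points of $P$ with probability at least $1/2$. Hence the probability that $\mathcal G$ holds and (3) fails is at most $3\cdot2^{-s}$.

**Step 2: each piece has few exceptional cells.** Let $P$ have level $j$. Write $B=[B_1\mid B_2]$, where $B_1$ has $j$ columns, and let $P^\circ\subseteq\{0,1\}^j$ be the set of prefixes of $P$. Fourier inversion gives
$$X_P(y)=\mu_P\sum_{u\in\{0,1\}^m}c_u(-1)^{u\cdot(y+B_2z_P)},\qquad c_u=\frac1{|P|}\sum_{x\in P^\circ}(-1)^{u\cdot B_1x}.$$
Here $c_0=1$, and independence of the entries gives
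$$\mathrm Ec_u^2=|P|^{-2}\sum_{x,x'\in P^\circ}\rho^{|u|\,|x+x'|}.\tag{4}$$
Like Bogdanov & Guo (2013), we separate small and large $|u|$. Put
$$\alpha_P=\sum_{1\le|u|\le m/20}|c_u|,\qquad H_P(y)=\sum_{|u|>m/20}c_u(-1)^{u\cdot y}.$$

By (4) and Lemma 1(i), $\mathrm Ec_u^2\le2^{s/4}/Q+2^{-11t|u|}$. Thus $\mathrm E|c_u|\le2^{-m/2}+2^{-5t|u|}$. At most $(20e)^{m/20}\le2^{m/3}$ vectors $u$ have weight at most $m/20$, so
$$\mathrm E\alpha_P\le2^{-m/6}+\sum_{i\ge1}(m2^{-5t})^i\le3\cdot2^{-4t}.$$

For $|u|>m/20$, Lemma 1(ii) gives $\rho^{|u|}\le e^{-fm/10}\le1/n$. Extending the sum over $x'$ in (4) to the whole cube gives $\mathrm Ec_u^2\le(1+1/n)^n/|P|\le3/Q$. Define
$$U_P=\{y:|H_P(y)|>2^{-s}\}.$$
This set depends only on $B_1$. Parseval's identity gives $\mathrm E|U_P|/2^m\le2^{2s}\cdot3\cdot2^m/Q=3\cdot2^{-23s}$.

Now sum over the pieces and apply Markov's inequality. Except with probability $3\cdot2^{-2t}+3\cdot2^{-s}$,
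$$\sum_P\mu_P\alpha_P\le2^{-2t}\mu\qquad\text{and}\qquad\sum_P|U_P|\le2^{m-4s}.\tag{5}$$
Call $P$ *exceptional at $y$* if $y+B_2z_P\in U_P$. If $P$ is not exceptional at $y$, then
$$|X_P(y)-\mu_P|\le\mu_P(\alpha_P+2^{-s}).\tag{6}$$

**Step 3: each cell has few exceptional pieces.** Fix a level $j$ and condition on $B_1$. This fixes the set
$$T=\{(v,z_P):P\text{ has level }j,\ v\in U_P\}$$
and leaves the law of $B_2$ unchanged. Suppose that $|T|\le2^{m-4s}$, so that the single set $T$ satisfies (2). For the analysis only, draw an independent uniform $s\times(n-j)$ matrix $C$, and define
$$M(v,z)=(v+B_2z,\ Cz).$$
Let $\mathcal G'$ be the event that $\ker C$ contains no nonzero short vector. It fails with probability at most $2^{s/4-s}$.

We claim that $M$ is $(m,t)$-subspace universal on $\mathcal G'$. If $\mathcal G'$ holds, every nonzero $(v,z)\in\ker M$ has $z$ long, since $z=0$ would force $v=0$. So a subspace $W$ with $\Pr[\mathcal G'\text{ and }W\subseteq\ker M]>0$ has the form $\{(g(z),z):z\in U\}$, where $g$ is linear and all nonzero vectors of $U$ are long. The inclusion $W\subseteq\ker M$ requires $B_2|_U=g$. Lemma 1(iv), with $z$ padded by zeros, proves the claim.

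By Theorem 1, except with probability $2^{-s}+2^{-3s/4}$, every fibre of $M$ contains fewer than $m/s\le s$ points of $T$. Each piece of level $j$ that is exceptional at $y$ gives a distinct point $(y+B_2z_P,z_P)\in T$, with image $(y,Cz_P)$. There are at most $2^s$ such images, and hence at most $s2^s$ such pieces.

Take a union bound over the $n\le2^{s/128}$ levels. The probability that (5) holds while some $y$ has more than $ns2^s$ exceptional pieces is at most $2^{-s/2}$.

**Conclusion.** Suppose that none of these failures occurs, and fix $y$. The exceptional pieces and $P_0$ number at most $ns2^s+1\le2^{2s}$. By (3), each has $|X_P(y)-\mu_P|\le2^{40s}$. Using (5) and (6) for the other pieces,
$$|X(y)-\mu|\le(2^{-2t}+2^{-s})\mu+2^{42s}=(2^{-2t}+2^{1-s})\mu\le2^{-t-1}\mu .$$
The total failure probability is at most $3\cdot2^{-2t}+2^{-11t}+6\cdot2^{-s}+2^{-s/2}\le2^{-t-1}$. □

To interpret the theorem, fix $0<\gamma\le1$ and $c\ge1$, and take $s=\lfloor\gamma m/43\rfloor$ and $t=\lceil c\log m\rceil$. For large $m$, a density
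$$f=O_{\gamma,c}\Big(\frac{\log m\,\log(2n/m)}m\Big)\tag{7}$$
suffices to $m^{-c}$-balance any set of size at least $2^{(1+\gamma)m}$, with probability at least $1-m^{-c}$. When $m=\Theta(n)$, the expected constraint length $fn$ is $O(\log n)$. Taking $s=\lceil m/\log m\rceil$ instead gives length $O(\log^2n\log\log n)$ and handles sets of size $2^{m+O(m/\log m)}$.

The order in (7) is optimal for $\gamma<1/2$ and $n^{0.99}\le m\le n/6$. In this range, Bogdanov & Guo (2013, Theorem 2) give a distribution over sources of min-entropy $1.5m$ with the following property. Every function with at most $0.001\,n\log m\log(2n/m)$ input-output dependencies has output at expected statistical distance $1-o(1)$ from uniform. Such sources are mixtures of uniform distributions on sets of size $\lfloor2^{1.5m}\rfloor$, and a matrix that $\tau$-fills a set maps its uniform distribution to within distance $\tau$ of uniform. So even filling requires density of order (7).

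### 5.1. Alternative Construction

To reach smaller sets, we make a few columns dense. This device is familiar as a way to improve the rank of sparse systems, for instance in Raptor codes (Shokrollahi & Luby, 2011).

Independently of $B$, choose $J\subseteq\{1,\dots,n\}$ by including each index independently with probability $2f$. Let $D$ have independent uniform columns in $J$ and zero columns elsewhere, and put
$$A=B+D .$$
Each entry of $A$ equals 1 with probability at most $2f$. Conditioning on $D$ shows that (1) holds for $A$. The family therefore retains the Average Universal guarantee of Ermon et al. (2014). It also satisfies the bound on exponential moments from which Chernoff estimates for fully independent hashing are derived.

**Theorem 3.** *Let $t\ge\max\{4,\log m\}$ be an integer, let $\min\{1/2,\varphi(m,t)\}\le f\le1/2$, and let $S$ have $\mu\le2^t$.*

*(a) For every $\lambda\le0$, the matrix $A$ satisfies*
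$$\mathrm E\Psi(\lambda)\le\mu(e^\lambda-1-\lambda)+2^{-t}.$$

*(b) If $t^2\ge m$, there is an event $\mathcal E$ of probability at least $1-2^{2-t}$ such that $\mathrm E[\Psi(\lambda)\mid\mathcal E]$ obeys the same bound for every $\lambda\le t^2/m$.*

*Proof.* If $f=1/2$, then $A$ is uniform and Corollary 1 applies. Otherwise use Lemma 1 with $s=m$. In particular, $t\le m/256$.

For $z\in\{0,1\}^J$, let $S_z=\{x\in S:x_J=z\}$, and let $Y_z$ be its load function under $B$. Then $X(y)=\sum_zY_z(y+D_Jz)$, where the submatrix $D_J$ is uniform given $(J,B)$. Proposition 2 and $\ln v\le v-1$ give
$$\mathrm E[\Psi(\lambda)\mid J,B]\le\mu(e^\lambda-1-\lambda)+2^{-m}\sum_{z,y}\xi(Y_z(y)),\tag{8}$$
where $\xi(k)=e^{\lambda k}-1-k(e^\lambda-1)$. Note that $\xi(0)=\xi(1)=0$.

Let $N=\sum_{z,y}\binom{Y_z(y)}2$. A pair of points with difference $v$ is counted in $N$ with probability $\rho^{|v|}\Pr[Bv=0]$. Use Lemma 1(iii) for short differences, and (i) and (iv) for long ones. This gives
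$$\mathrm EN/2^m\le(\mu+\mu^2)2^{-11t}\le2^{-8t}.\tag{9}$$

(a) For $\lambda\le0$ and $k\ge1$, we have $\xi(k)\le(k-1)(1-e^\lambda)\le\binom k2$. The last term of (8) is thus at most $N/2^m$, and (9) completes this part.

(b) By Lemma 1(i),
$$\mathrm E\sum_z(|S_z|/2^m)^2=2^{-2m}\sum_{x,x'\in S}\rho^{|x+x'|}\le\mu2^{-3m/4}+\mu^22^{-11t}\le2^{-8t}.$$
Except with probability $2^{-t}$ over $J$, the sets $S_z$ therefore satisfy (2) with $s=t$. Fix such a $J$. Since $m/t\le t$, Theorem 1 applies to $B$ with that parameter.

Let $\mathcal E$ be the event that all $Y_z(y)<m/t$ and $N\le2^{m-7t}$. It depends only on $(J,B)$. By Theorem 1 and (9), it fails with probability at most $3\cdot2^{-t}+2^{-11t}\le2^{2-t}$.

On $\mathcal E$, for $\lambda\le t^2/m$, every value $k=Y_z(y)$ has $\lambda k\le t$, and so $\xi(k)\le e^t\binom k2$. The last term of (8) is then at most $e^t2^{-7t}\le2^{-t}$. □

**Corollary 2.** *Let $0<\tau,\eta<1$ and $\mu_0=\lceil100m/(\tau^2\eta)\rceil$. Take an integer $t\ge\log\mu_0$, and $f$ as in Theorem 3. For every $S$ with $|S|\ge\mu_02^m$, the matrix $A$ $\tau$-fills $S$ with probability at least $1-\eta$. If also $t^2\ge m$, it $\tau$-balances $S$ with probability at least $1-\eta$.*

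*Proof.* First let $\mu=\mu_0$, so that $2^{-t}\le1/\mu$. Apply Theorem 3 and Proposition 3 with $\theta=\tau/2$, conditioning on $\mathcal E$ in the two-sided case. Each side fails with probability at most $\eta/5$, and $\mathcal E$ fails with probability at most $4/\mu_0\le\eta/25$. The sum is less than $\eta/2$. Proposition 1 finishes the proof. □

For fixed $\tau$ and $\eta$, filling thus needs only size $O(m2^m)$ and density of order (7). For $m=\Theta(n)$, balancing at that size needs length $O(\sqrt n)$. The order of the size is optimal even for dense matrices. Alon et al. (1999, Proposition 2.2) give a set of at least $(\ln2)(m-3\log m)2^m$ points in dimension $m+\lfloor m/10\rfloor$ for which every linear map leaves a cell empty.

## 6. Inference With Balanced Parity Constraints

Suppose that a matrix $\tau$-balances $S$, with $\tau<1$. Then $2^mX(y)$ is within a factor $1\pm\tau$ of $|S|$ for *every* $y$. A solver may therefore inspect the constraints and count whichever cell it finds easiest. A variance bound does not justify such an adaptive choice.

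The same matrix yields any number of independent, exactly uniform samples by the method of Bellare et al. (2000), an application that Dhar & Dvir (2024) noted for dense matrices. The number $K=\lfloor X(0)(1+\tau)/(1-\tau)\rfloor$ bounds all loads. Choose $y$ and $i\in\{1,\dots,K\}$ uniformly, and output the $i$th point of cell $y$ if it exists. All points are equally likely, and a trial succeeds with probability $\mu/K\ge(1-\tau)/(1+\tau)^2$. When $\log|S|=\Theta(n)$, Corollary 2 allows cells of size $O(n)$ and constraints of length $O(\sqrt n)$.

Filling gives a variant of WISH (Ermon et al., 2013) that never overestimates. Let $\omega:\{0,1\}^n\to\mathbb R_{\ge0}$, $Z=\sum_\sigma\omega(\sigma)$ and $0<\Delta<1$. For each $i=1,\dots,n$, draw $\lceil\log(n/\Delta)\rceil$ independent matrices with $i$ rows as in Corollary 2, using $\tau=\eta=1/2$ and $t=\lceil\log(800i)\rceil$. With $A$ ranging over these matrices, and empty maxima equal to 0, set
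$$M_i=\max_A\ \min_y\ \max_{\sigma:A\sigma=y}\omega(\sigma),\qquad\hat Z=\max_\sigma\omega(\sigma)+\sum_{i=1}^n2^{i-1}M_i .$$

**Theorem 4.** *We always have $\hat Z\le Z$. With probability at least $1-\Delta$, we also have $\hat Z\ge Z/(1600n)$.*

*Proof.* Let $\omega_k$ be the $k$th largest weight, with $\omega_k=0$ for $k>2^n$. The $2^i$ cells are disjoint, so $M_i\le\omega_{2^i}$. Hence $2^{i-1}M_i\le\sum_{2^{i-1}<k\le2^i}\omega_k$, which gives $\hat Z\le Z$.

Let $c=800n$. Whenever $c2^i\le2^n$, apply Corollary 2 to the $c2^i$ heaviest configurations. With probability at least $1-\Delta$, we get $M_i\ge\omega_{c2^i}$ for all $i$. Then
$$Z\le2c\,\omega_1+\sum_{i=1}^nc2^i\omega_{c2^i}\le2c\hat Z.\qquad\square$$

Compared with WISH, this lower bound is certain rather than probable. It requires min-max queries in place of MAP queries, and its approximation factor is larger.

## 7. Conclusion

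The sparse parity constraints of Ermon et al. (2014) have a much stronger property than Average Universality. At the order of density already needed to control a typical cell, they balance all cells of any set of size at least $2^{(1+\gamma)m}$. A few dense columns reduce the required size to $O(m2^m)$. For $m=\Theta(n)$, the resulting constraints have length $O(\log n)$ for filling and $O(\sqrt n)$ for balancing. It remains open whether logarithmic length suffices for balancing at that size.
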